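# Cheaper Than One Gradient: Optimal Complexity in LMO Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Linear Minimization Oracle (LMO) methods such as Muon have a product form: a number of descent steps, multiplied by the cost of estimating a gradient in the dual norm. We determine when this estimation cost is unavoidable. For $r\times r$ matrices with white Gaussian gradient noise, we find the optimal dependence on the dimension in every unitarily invariant norm, up to logarithmic factors. It can be polynomially smaller than the cost of estimating a single gradient. In the Schatten-$p$ norm with $1<p<2$, estimation costs $r^{3-2/p}$ samples, whereas finding a stationary point at fixed accuracy costs $\Theta(r^p)$. The upper bound is attained by mixing low-rank LMO steps with SGD, and the lower bound holds for all randomized algorithms. When only the total variance of the noise is bounded, the answer reverses. We prove a lower bound on the asynchronous time complexity in every norm, for arbitrary worker speeds. In high dimension it matches the guarantee of Ringmaster LMO up to a universal constant, for every norm with an irreducible symmetry group.

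## 1 Introduction

Muon (Jordan et al., 2024) and its relatives choose an update by minimizing a linear model over a norm ball (Pethick et al., 2025). Sadiev et al. (2026) introduced an asynchronous method of this kind, Ringmaster LMO. For an $L$-smooth function with initial gap $\Delta$, it reaches an $\varepsilon$-stationary point in time

$$
O\Big(K\min_{m\in[n]}H_m\Big(1+\frac{\rho^2\sigma^2}{m\varepsilon^2}\Big)\Big),\qquad K:=\frac{L\Delta}{\varepsilon^2}. \tag{1}
$$

Here $\sigma^2$ is the total variance, $\rho$ compares the dual norm with the Euclidean norm, and $H_m$ is the harmonic mean of the $m$ smallest computation times. They leave lower bounds in arbitrary norms as an open problem.

The factor $\rho^2\sigma^2/\varepsilon^2$ is the number of samples their analysis needs to estimate a gradient to accuracy $\varepsilon$. The open problem therefore rests on a more basic question:

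> *In a general norm, must one pay for estimating a gradient in order to find a stationary point?*

For worst-case noise of a given total variance, one must. For white noise, one need not, and a different invariant $\Gamma$ of the norm sets the price.

| Norm on $\mathbb R^{r\times r}$ | Guarantee (1) | Estimating one gradient | Optimal cost $\Gamma$ **[new]** |
|---|---|---|---|
| Schatten-$p$, $p\ge2$ | $r^{3-2/p}$ | $r^{3-2/p}$ | $r^{3-2/p}$ |
| Schatten-$p$, $1\le p\le 2$ | $r^2$ | $r^{3-2/p}$ | $r^p$ |
| Ky Fan $\lceil r^{3/4}\rceil$ | $r^2$ | $r^{3/2}$ | $r$ |

*Table 1: Dimension dependence of the sample cost under white noise with unit variance per entry.*

### 1.1 Contributions

- **A method that does not estimate the full gradient.** Split LMO (Algorithm 1) estimates only the leading singular directions and treats the rest by SGD. It pays $\widetilde O(\Gamma)$ in place of the estimation cost (Theorem 4.1).
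- **Optimal dimension dependence in every unitarily invariant norm.** Every randomized algorithm pays $\widetilde\Omega(\Gamma)$ (Theorem 4.2). For Schatten norms with $p<2$, neither bound has a logarithmic factor (Corollary 4.3).
- **A time lower bound in every norm.** Under bounded total variance, (1) becomes a lower bound once $\rho$ is replaced by a Gelfand number (Theorem 4.4). The result allows time-varying speeds and interrupted computations.

### 1.2 Related work

**Lower bounds.** Hard chains for smooth nonconvex problems are due to Carmon et al. (2020). Hiding the next link with Bernoulli noise is due to Arjevani et al. (2023). Tao et al. (2026), Hübler et al. (2026) and Zhang and Lin (2026) prove lower bounds in the sign and spectral geometries, where gradient estimation does set the price. Zhang and Lin, following an encoding they attribute to Jin, hide each link in a high-dimensional random key and compare oracles by a change of measure. We use this idea too. Our new ingredient is a system of chains on concentric shells, which replaces the usual confinement of the iterates.

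**Asynchronous optimization.** Tyurin and Richtárik (2023) and Tyurin (2025) determined the Euclidean time complexity, and Ringmaster ASGD attains it (Maranjyan et al., 2025). Sadiev et al. (2026) and Sokolov et al. (2026) analyze non-Euclidean methods. We know of no earlier time lower bound for a general norm.

**Geometry and noise.** Xie et al. (2025) and Hübler et al. (2026) refine the factor $\rho\sigma$ by measuring noise in other ways. Their analyses of steepest descent still control the estimation error in the dual norm. Low-rank orthogonalized updates appear in Dion (Ahn et al., 2025), where they save computation and communication. Here they serve a statistical purpose.

## 2 Preliminaries and setup

Throughout, $c,C>0$ are universal constants that may change from line to line.

### 2.1 Optimization model and LMO geometry

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean or Frobenius norm. The Gelfand numbers are

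$$
\rho_k:=\min_{\operatorname{codim}H<k}\ \max_{0\ne y\in H}\frac{\|y\|_*}{|y|},\qquad \rho:=\rho_1=\max_{\|x\|\le1}|x|.
$$

Unitarily invariant norms on $\mathbb R^{r\times r}$, $r\ge2$, are normalized to agree with $|\cdot|$ on rank-one matrices. Let $\varphi(s)$ be the dual norm of a rank-$s$ partial isometry. The primal norm of this matrix is $s/\varphi(s)$, and both quantities are nondecreasing in $s$. Also $\varphi(s)^2/s\le\rho^2\le r$. Our invariant is

$$
\Gamma:=\max_{1\le s\le r}\ \min\Big\{r\varphi(s)^2,\ \frac{r^2\varphi(s)^4}{\rho^2s^2}\Big\}. \tag{2}
$$

### 2.2 Function and oracle assumptions

**Assumption 2.1 (Smoothness).** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. Moreover, $f(0)-\inf f\le\Delta$.

Each oracle call uses fresh randomness and returns only a stochastic gradient. We consider two noise models.

**Assumption 2.2 (White noise).** The oracle returns $\nabla f(x)+\nu W$, where $W$ has independent standard normal entries.

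**Assumption 2.3 (Bounded variance).** The oracle returns an unbiased gradient $\nabla f(x;\xi)$ with $\mathbb E|\nabla f(x;\xi)-\nabla f(x)|^2\le\sigma^2$.

White noise on matrices has $\sigma^2=r^2\nu^2$. Since $\mathbb E\|W\|_*\asymp\sqrt r\,\varphi(r)$, estimating an unrestricted gradient to accuracy $\varepsilon$ from samples at one point costs order $r\varphi(r)^2\nu^2/\varepsilon^2$.

### 2.3 Distributed computation model

We use the universal computation model of Tyurin (2025). Worker $i\in[n]$ has a speed $p_i(t)\ge0$. It finishes a call when the integral of its speed since the start of that call reaches one. Algorithms may know the speeds, randomize, and interrupt workers, with finitely many actions in finite time.

For an integer $B\ge1$, put $\mathcal T(0,B)=0$ and

$$
\mathcal T(j,B):=\min\Big\{t\ge\mathcal T(j-1,B):\ \sum_{i=1}^n\Big\lfloor\int_{\mathcal T(j-1,B)}^t p_i\Big\rfloor\ge B\Big\},
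$$

with $\min\emptyset=\infty$. Floors are superadditive, so $\mathcal T(j,aB)\le\mathcal T(aj,B)$ for integers $a\ge1$.

In the *fixed model*, $p_i=1/\tau_i$ with $\tau_1\le\dots\le\tau_n$, and $H_m=m/\sum_{i\le m}\tau_i^{-1}$. Then

$$
\tfrac12\, j\min_m H_m(1+B/m)\le\mathcal T(j,B)\le j\min_m H_m(1+B/m). \tag{3}
$$

The upper bound follows from $\lfloor u\rfloor\ge u-1$. For the lower bound, let $m$ count the workers with $\tau_i\le\mathcal T(1,B)$. Then $\mathcal T(1,B)$ is at least both $H_m$ and $H_mB/m$.

Let $N_\varepsilon$ be the least number of calls with which some algorithm outputs $\hat x$ satisfying $\|\nabla f(\hat x)\|_*\le\varepsilon$ with probability at least $1/2$, on every admissible instance. Let $T_\varepsilon$ be the corresponding infimal time.

## 3 Split LMO method

Fix a unitarily invariant norm. Define

$$
\|G\|_{(s)}:=\max\{\langle G,U\rangle:\|U\|\le1,\ \operatorname{rank}U\le s\},\qquad
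\beta_s^2:=2\sum_{j\ge1:\,2^js<r}\frac{\varphi(2^js)^2}{2^js}.
$$

Let $\operatorname{lmo}_s(G)$ be the negative of a maximizer in the first definition. Choose $s$ as the largest integer in $[r]$ with $s/\varphi(s)\le\sqrt r/\rho$, and set

$$
S:=1+\frac{r\beta_s^2}{\rho^2},\qquad \Gamma_+:=r\varphi(s)^2+\frac{r^2\beta_s^4}{\rho^2}.
$$

**Algorithm 1 (Split LMO).**

1. Set $x_0=0$, $\varepsilon_0=\varepsilon/32$ and $T=\lceil SL\Delta/(4\varepsilon_0^2)\rceil$.
2. Set $B_1=1+\lfloor64r\varphi(s)^2\nu^2/\varepsilon_0^2\rfloor$ and $B_2=1+\lfloor r\beta_s^2\nu^2/\varepsilon_0^2\rfloor$.
3. For $t=0,\dots,T-1$, restart all workers at $x_t$ and toss an independent coin.
   - With probability $1/S$, let $\hat g$ be the average of the first $B_1$ answers, and set $x_{t+1}=x_t+\frac{2\varepsilon_0}{L}\operatorname{lmo}_s(\hat g)$.
   - Otherwise, let $\hat g$ be the average of the first $B_2$ answers, and set $x_{t+1}=x_t-\frac{\rho^2}{Lr}\hat g$.
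4. Return a uniformly random $\hat x\in\{x_0,\dots,x_{T-1}\}$.

Batches are collected as in Rennala SGD (Tyurin and Richtárik, 2023). The noise in an SGD step may be very large in $\|\cdot\|$. However, it raises the expected objective only through the Laplacian of $f$, which is at most $Lr^2/\rho^2$. This is the source of the improvement.

**Special cases.** For Schatten norms with $p\ge2$, we get $s=r$ and $S=1$, so the method is minibatch LMO. For $p<2$, we get $s=\lfloor r^{p/2}\rfloor$.

## 4 Theoretical analysis

### 4.1 White noise

In this subsection the norm is unitarily invariant, and Assumptions 2.1 and 2.2 hold.

**Theorem 4.1 (Upper bound; proof in Appendix B).** *Let $K\ge1$. Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|_*\le\varepsilon/4$. It gives*

$$
N_\varepsilon\le CK\Big(S+\frac{\Gamma_+\nu^2}{\varepsilon^2}\Big),\qquad
T_\varepsilon\le CK\min_{m\in[n]}H_m\Big(S+\frac{\Gamma_+\nu^2}{m\varepsilon^2}\Big),
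$$

*where the time bound is for the fixed model. Moreover, $S\le Cr\log r$ and $\Gamma_+\le C\Gamma\log^2r$.*

**Theorem 4.2 (Lower bound; proof in Appendix C).** *Let $\ell=\lceil C\log(r+\nu/\varepsilon)\rceil$ and assume $r\ge2\ell$. Put $\mu=1$ if $\rho=1$, and $\mu=\ell$ otherwise. If $K\ge C\mu^2$, then*

$$
N_\varepsilon\ge \frac{c\,\Gamma\nu^2}{\mu^2\varepsilon^2}.
$$

*If $\rho=1$, then also $N_\varepsilon\ge c\min\{K,r\}\,r\nu^2/\varepsilon^2$. In the fixed model, these lower bounds multiplied by $H_n/n$ hold for $T_\varepsilon$.*

*Proof sketch.* Each link of a chain is protected by a random low-rank key. Correlating with the key from a ball of radius $R$ costs order $\Gamma/R^2$. A quadratic penalty does not confine the algorithm to a small ball, because its gradient can be tiny in the dual norm. But at radius $R$ the penalty supplies enough height for a separate chain of length $R^2$. The total cost is then $\Gamma$ at every radius.

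**Corollary 4.3.** *Let $\nu\ge\varepsilon$, $K\ge C$ and $r\ge2\ell$.*

1. *In the Schatten-$p$ norm with $1\le p<2$,*
$$c\,r^p\nu^2/\varepsilon^2\le N_\varepsilon\le C_pK\,r^p\nu^2/\varepsilon^2.$$
2. *In the Ky Fan $k$-norm with $k=\lceil r^{3/4}\rceil$, if $K\le r$, then $N_\varepsilon=\Theta(Kr\nu^2/\varepsilon^2)$.*

*Proof.* In both cases $\rho=1$. In the first, $\varphi(j)=j^{1-1/p}$ and $s=\lfloor r^{p/2}\rfloor$. The sum defining $\beta_s^2$ is geometric and at most $C_ps^{1-2/p}$. Hence $\Gamma\ge cr^p$, $\Gamma_+\le C_pr^p$ and $S\le C_pr$.

In the second, $\varphi(j)=\max\{1,j/k\}$, $s=\lfloor\sqrt r\rfloor$ and $\beta_s^2\le Cr^{-1/2}$. Hence $\Gamma_+\le Cr$ and $S\le Cr$. ∎

**Discussion.** At fixed $K$ and $1<p<2$, the whole optimization is cheaper than estimating one gradient, by a factor of order $r^{(p-1)(2-p)/p}$. In the Ky Fan example the factor is $\sqrt r$, and the bounds are tight in $K$ as well. In general the two theorems differ by $K$ and logarithms. For $\nu\ge\varepsilon$, they therefore determine the exponent of the dimension whenever $K$ and $\ell$ are $r^{o(1)}$.

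### 4.2 Bounded variance

**Theorem 4.4 (Time complexity in every norm; proof in Appendix D).** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let Assumptions 2.1 and 2.3 hold. Put $B^{(k)}=1+\lfloor\rho_k^2\sigma^2/\varepsilon^2\rfloor$. If $K\ge C$ and $CK^6(n+B^{(k)})^2\le k\le d$, then for all worker speeds*

$$
\mathcal T\big(\lfloor cK\rfloor,B^{(k)}\big)\le T_\varepsilon\le\mathcal T\big(\lceil CK\rceil,B^{(1)}\big).
$$

**Discussion.** Suppose the norm is invariant under an irreducible compact group of orthogonal maps. This covers all $\ell_p$ norms, all unitarily invariant norms and all $\ell_p\to\ell_q$ operator norms.

Take $x$ with $\|x\|=1$ and $|x|=\rho$. A random image of $x$ under the group has second-moment matrix $\rho^2I/d$. Projecting onto a subspace of codimension less than $k$ gives $\rho_k^2\ge\rho^2(1-(k-1)/d)$. Taking $k=\lceil d/2\rceil$ and using (3), we obtain

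$$
T_\varepsilon=\Theta\Big(K\min_{m\in[n]}H_m\Big(1+\frac{\rho^2\sigma^2}{m\varepsilon^2}\Big)\Big)
\quad\text{when } d\ge CK^6\Big(n+\frac{\rho^2\sigma^2}{\varepsilon^2}\Big)^2 .
$$

Thus (1) is optimal. The same holds for the $(L_0,L_1)$-smooth bound of Sadiev et al. (2026) when $\varepsilon\le L_0/L_1$, since its additional terms are then dominated.

## 5 Conclusion

Gradient estimation sets the optimal time under worst-case noise of bounded variance. Under white noise it can overstate the cost polynomially, and (2) gives the correct dimension dependence.

The white-noise results have three limitations. They concern square matrices and isotropic Gaussian noise. They leave the joint dependence on $K$ and $r$ open in general. Finally, they show that the guarantee (1) can be beaten, but they do not rule out a better analysis of Ringmaster LMO with different parameters.

## References

- K. Ahn et al. Dion: Distributed orthonormalized updates. 2025.
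- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- F. Hübler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- A. Maranjyan, A. Tyurin, P. Richtárik. Ringmaster ASGD. *ICML*, 2025.
- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
- A. Sadiev, A. Maranjyan, I. Ilin, P. Richtárik. Ringmaster LMO. arXiv:2605.18174, 2026.
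- I. Sokolov, A. Tyurin, P. Richtárik. Rennala NSGD. arXiv:2610.38773, 2026.
- H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615, 2026.
- A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.
- A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.
- S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries. arXiv:2511.20584, 2025.
- J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

## A Auxiliary lemmas

We use the following standard facts.

- A standard Gaussian $r\times r$ matrix satisfies $\mathbb E\|W\|_{\rm op}\le2\sqrt r$.
- The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
- If $u$ is uniform on $S^{\ell-1}$ and $e$ is a unit vector, then $\mathbb P(\langle u,e\rangle\ge t)\le e^{-\ell t^2/2}$ (Ball, 1997). Hence, for every fixed $y$,
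$$\mathbb P(|y-u|\le1/2)\le e^{-3\ell/8}. \tag{4}$$
- With the Frobenius metric, $SO(r)$ has Ricci curvature $(r-2)/4$ (Meckes, 2019).
- Suppose a probability density $e^{-\Phi}$ on a compact connected manifold satisfies $\operatorname{Ric}+\operatorname{Hess}\Phi\succeq\lambda>0$. Then $\operatorname{Var}h\le\mathbb E|\nabla h|^2/\lambda$ and $\mathbb Ee^{h-\mathbb Eh}\le e^{\operatorname{Lip}(h)^2/(2\lambda)}$. This is the Bakry–Émery criterion (Bakry et al., 2014).

**Lemma A.1.** *For a unitarily invariant norm, any $s\in[r]$, and $f$ satisfying Assumption 2.1:*

1. $\|G\|_*\le2\|G\|_{(s)}+\beta_s|G|$;
2. $\|x\|\le\sqrt r\,|x|/\rho$;
3. $\mathbb Ef(x+tW)\le f(x)+Lr^2t^2/(2\rho^2)$.

*Proof.* (1) Let $k_j=2^js$. Split the ordered singular value decomposition into $G_0$, with indices in $[1,s]$, and $G_j$, with indices in $(k_{j-1},k_j]$. Then $\|G_1\|_*\le\|G_0\|_*\le\|G\|_{(s)}$. For $j\ge1$ with $k_j<r$, the matrix $G_{j+1}$ has rank at most $k_j$ and operator norm at most $\sqrt{2/k_j}\,|G_j|$. So $\|G_{j+1}\|_*\le\varphi(k_j)\sqrt{2/k_j}\,|G_j|$. Sum and apply Cauchy–Schwarz.

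(2) Take a diagonal $x_\star$ with $\|x_\star\|=1$ and $|x_\star|=\rho$. For diagonal $y$, averaging $\langle y,x\rangle^2$ over signed permutations $x$ of the diagonal of $x_\star$ gives $\|y\|_*^2\ge\rho^2|y|^2/r$. Unitary invariance and duality give the claim.

(3) By mollification, assume $f\in C^2$. For independent Haar orthogonal $O_1,O_2$, the matrix $X=O_1x_\star O_2$ has norm one and second-moment operator $\rho^2I/r^2$. Thus $(\rho^2/r^2)\operatorname{tr}\nabla^2f=\mathbb E\nabla^2f[X,X]\le L$. Now integrate $\frac{d}{du}\mathbb Ef(x+\sqrt uW)=\frac12\mathbb E\operatorname{tr}\nabla^2f(x+\sqrt uW)$. ∎

**Lemma A.2 (A low-rank key).** *Let $r_0\ge8$ and $1\le s<r_0$. Let $v=\gamma UV^\top$, where $U,V\in\mathbb R^{r_0\times s}$ are independent uniform orthonormal frames. Put*

$$
\Lambda:=\min\{r_0/\gamma^2,\ r_0^2/(\gamma^4s^2)\}. \tag{5}
$$

*Let $R\ge1$, $0\le b\le c\Lambda/R^2$ and $Y=bv+\sqrt b\,W$. If $|z|\le R$ and $z$ is conditionally independent of $v$ given $Y$, then*

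$$
\mathbb P(|\langle v,z\rangle|\ge1)\le3\exp\big(-\Lambda/(512R^2)\big).
$$

*Proof.* Write $\mathbb E_A$ for expectation under the law of $v$ tilted by $e^{\langle A,v\rangle}$, and set $M_A=\mathbb E_Av$. Since $|v|$ is constant, $\mathbb E_Y$ is the posterior expectation.

*Small tilts.* Suppose $\gamma\|A\|_{\rm op}\le r_0/32$. Regard $U,V$ as the first columns of a point of $SO(r_0)^2$. Along a geodesic with skew-symmetric generators $X_1,X_2$, the second derivative of $\langle A,v\rangle$ is at most $\gamma\|A\|_{\rm op}(|X_1|+|X_2|)^2$. So the Bakry–Émery criterion holds with $\lambda=r_0/8$. Since $\langle Z,v\rangle$ is $\sqrt2\gamma|Z|$-Lipschitz,

$$
\mathbb E_Ae^{\langle Z,v-M_A\rangle}\le e^{8\gamma^2|Z|^2/r_0}\le e^{8|Z|^2/\Lambda}. \tag{6}
$$

To bound $M_A$, rotate $A$ to $\operatorname{diag}(a_i)$ with $a_i\ge0$, and let $U_i,V_i$ denote rows. Flipping the signs of both $U_i$ and $V_i$ preserves the tilted law. Hence $M_A$ is diagonal, and all entries of $U,V$ have mean zero. The variance inequality gives $\mathbb E_A|U_i|^2,\mathbb E_A|V_i|^2\le8s/r_0$. Applying it again gives $\operatorname{Var}_A\langle U_i,V_i\rangle\le128s/r_0^2$.

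The entry $(M_A)_{ii}$ vanishes at $a_i=0$, as one sees by flipping $U_i$ alone. Its derivative in $a_i$ is $\gamma^2\operatorname{Var}_A\langle U_i,V_i\rangle$. Therefore

$$
|M_A|\le128\gamma^2s|A|/r_0^2. \tag{7}
$$

*The observed tilt.* The event $\|W\|_{\rm op}\le4\sqrt{r_0}$ has probability at least $1/2$. So, except with probability $e^{-\Lambda/(2R^2)}$, the matrix $Y$ admits a decomposition $Y=A+E$ with

$$
\|A\|_{\rm op}\le b\gamma+4\sqrt{br_0}\le5\sqrt{br_0},\qquad |E|^2\le b\Lambda/R^2 .
$$

For small $c$, the tilt $A$ is small, and (7) gives $|M_A|\le640\sqrt{b/\Lambda}\le1/(2R)$. For $t>0$, apply (6) to the numerator and Jensen's inequality to the denominator:

$$
\mathbb E_Ye^{t\langle v,z\rangle}=\frac{\mathbb E_Ae^{\langle v,E+tz\rangle}}{\mathbb E_Ae^{\langle v,E\rangle}}
\le\exp\Big(\frac t2+\frac{16(|E|^2+t^2R^2)}{\Lambda}\Big).
$$

Take $t=\Lambda/(64R^2)$. The posterior probability of $\langle v,z\rangle\ge1$ is at most $\exp(-\Lambda/(256R^2)+16b/R^2)\le\exp(-\Lambda/(512R^2))$. The same holds for $-z$. ∎

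**Lemma A.3 (Change of measure).** *Consider two adaptive experiments whose answers carry independent noise $\bar\nu W$. Suppose they differ only in the means of at most $b$ answers, each by at most $C_0$ in Euclidean norm. Then every event concerning the hidden parameters and the transcript satisfies*

$$
\mathbb P_1(\mathcal E)\le\mathbb P_0(\mathcal E)^{1/2}\exp\big(bC_0^2/(2\bar\nu^2)\big).
$$

*Proof.* Condition on the hidden parameters. Each shifted answer contributes a likelihood factor with conditional second moment at most $e^{C_0^2/\bar\nu^2}$. Multiply these bounds and apply Cauchy–Schwarz. ∎

The last lemma combines a Dvoretzky–Rogers argument with a standard random selection.

**Lemma A.4 (An embedding into every norm).** *If $1600D^2\le k\le d$, there is a linear map $E:\mathbb R^D\to\mathbb R^d$ such that, for all $a$,*

$$
\tfrac14\|a\|_\infty\le\|Ea\|_*\le|a|,\qquad |Ea|\le2|a|/\rho_k .
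$$

*Proof.* Put $\lambda=\rho_k^2/4$. Consider the convex set of matrices $Q\succeq\lambda I$ with $y^\top Qy\ge\|y\|_*^2$ for all $y$. Choose a member $Q$ of least determinant. Take a maximal $Q$-orthonormal family $y_1,\dots,y_h$ with $\|y_i\|_*\ge1/2$, and let $P$ be the $Q$-orthogonal projection onto its span.

By maximality, $\|y\|_*\le|Py|_Q+\frac12|y-Py|_Q$. Hence $Q'=\frac12Q+\frac32P^\top QP+\frac\lambda2I$ belongs to the same set. Optimality of $Q$ gives $\operatorname{tr}(Q^{-1}Q')\ge d$, that is,

$$
\operatorname{tr}(I-\lambda Q^{-1})\le3h .
$$

So at most $6h$ eigenvalues of $Q$ exceed $2\lambda$. On the span of the other eigenvectors, $\|y\|_*\le\rho_k|y|/\sqrt2$. By the definition of $\rho_k$, we have $6h\ge k$, and so $h-1\ge256D^2$.

Choose $x_i$ with $\|x_i\|=1$ and $\langle x_i,y_i\rangle\ge1/2$. Since $\|\sum_ja_jy_j\|_*\le|a|$, we have $\sum_j\langle x_i,y_j\rangle^2\le1$. Let $I$ be a uniformly random $2D$-subset of $[h]$. Given $i\in I$, the sum $\sum_{j\in I\setminus\{i\}}|\langle x_i,y_j\rangle|$ has mean at most $2D/\sqrt{h-1}\le1/8$.

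Therefore some $I$ contains $D$ indices for which this sum is at most $1/4$. Use the corresponding $y_i$ as the columns of $E$. Testing against $x_i$ at the largest coordinate of $a$ gives the lower bound. The upper bounds follow from $|Ea|_Q=|a|$. ∎

## B Proof of Theorem 4.1

Condition on $x_t$ and write $g=\nabla f(x_t)$.

**The LMO step.** Since $\|W\|_{(s)}\le\varphi(s)\|W\|_{\rm op}$, the choice of $B_1$ gives $\mathbb E\|\hat g-g\|_{(s)}\le\varepsilon_0/4$. Also,

$$
\langle g,\operatorname{lmo}_s(\hat g)\rangle\le-\|g\|_{(s)}+2\|\hat g-g\|_{(s)} .
$$

By smoothness, the expected decrease of $f$ is at least $(2\varepsilon_0\|g\|_{(s)}-3\varepsilon_0^2)/L$.

**The SGD step.** Let $\eta=\rho^2/(Lr)$. Lemma A.1(2) gives $f(x_t-\eta g)\le f(x_t)-\eta|g|^2/2$. By Lemma A.1(3), the noise adds at most $\eta r\nu^2/(2B_2)$ in expectation. Since $(S-1)\eta=\beta_s^2/L$, the expected decrease multiplied by $S-1$ is at least

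$$
\frac{\beta_s^2|g|^2-\varepsilon_0^2}{2L}\ge\frac{\varepsilon_0\beta_s|g|-\varepsilon_0^2}{L}.
$$

**Combining the steps.** By Lemma A.1(1),

$$
\mathbb E[f(x_t)-f(x_{t+1})\mid x_t]\ge\frac{\varepsilon_0\|g\|_*-4\varepsilon_0^2}{SL}.
$$

Summing over $t$ gives $\mathbb E\|\nabla f(\hat x)\|_*\le4\varepsilon_0+SL\Delta/(\varepsilon_0T)\le\varepsilon/4$.

**Cost.** There are $T\le CKS$ batches. Their expected total size is $\frac TS(B_1+(S-1)B_2)\le CK(S+\Gamma_+\nu^2/\varepsilon^2)$. The expected time follows from (3). Stop the method when the cost in question exceeds four times its expected value. By Markov's inequality, it still succeeds with probability at least $1/2$.

Finally, the minimum in (2) equals its first argument at $s$, and its second argument at every larger index. The sum defining $\beta_s^2$ has at most $\log_2r$ terms. Hence $\Gamma_+\le(1+4\log_2^2r)\Gamma$ and $S\le1+2r\log_2r$. ∎

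## C Proof of Theorem 4.2

We may assume $\nu>0$. The constant in $\ell$ is chosen last.

**Registers and keys.** Let $r_0=\lfloor r/2\rfloor\ge8$. The first $r_0$ rows contain two disjoint $r_0\times r_0$ blocks, called *registers*. Let $z$ be the orthogonal projection of $x$ onto them.

In this appendix, choose $s\le r_0/2$ so that, with $\gamma=\rho/\varphi(s)$, the quantity (5) satisfies $\Lambda\ge c\Gamma/\rho^2$. This is possible because reducing a maximizer in (2) to $\lfloor r_0/2\rfloor$, if necessary, changes $s$ and $\varphi(s)$ by bounded factors. A *key* is a matrix $v=\gamma UV^\top$ as in Lemma A.2, placed in a register. It satisfies

$$
\|v\|_*=\rho,\qquad |v|\ge1,\qquad \big\|v/|v|^2\big\|=1/\rho .
$$

In particular, $\Lambda\le r^2/4$.

**Clock spaces.** Let $k\le r/(2\ell)$ be a power of two maximizing $\varphi(k)^2/k$. We claim that

$$
\sqrt k/\varphi(k)\le C\mu/\rho. \tag{8}
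$$

If $\rho=1$, this holds with $k=1$. Otherwise, Lemma A.1(1) with rank one gives $\rho^2\le C\log r\cdot\max_j\varphi(j)^2/j$. For each $j$ there is an admissible $k\in[j/(4\ell),j]$, and it satisfies $\varphi(k)^2/k\ge(k/j)\varphi(j)^2/j$. This proves (8).

The space $\mathbb R^{k\times k}$ has an orthogonal basis of orthogonal matrices, obtained by tensoring such a basis for $k=2$. Tile the remaining rows with $k\times k\ell$ blocks. In each block, every basis matrix $O$ defines a *clock space* $\{O\otimes y^\top/\sqrt k:y\in\mathbb R^\ell\}$.

This gives at least $r^2/(8\ell)$ mutually orthogonal copies of $\mathbb R^\ell$. Each Frobenius unit vector in a clock space has norm $\sqrt k/\varphi(k)\le C\mu/\rho$.

**Chains.** Fix smooth nonincreasing functions $\chi,\psi_0,\psi_1:[0,\infty)\to[0,1]$, constant near zero, such that:

- $\chi=1$ on $[0,\frac18]$ and $\chi=0$ on $[\frac14,\infty)$;
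- $\psi_0'\le-c$ on $[\frac18,\frac14]$ and $\psi_0=0$ on $[\frac12,\infty)$;
- $\psi_1'\le-c$ on $[\frac14,4]$ and $\psi_1=0$ on $[5,\infty)$.

Let $h_1$ be smooth and compactly supported, with $h_1(\zeta)=3\zeta$ on $[-2,2]$. Let $h_2:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$ and to one outside $(-2,2)$, with $|h_2'|\le2$.

A chain of length $J$ uses $J$ clock spaces with coordinates $y_i$. It has independent uniform unit vectors $u_i\in\mathbb R^\ell$ and independent keys $v_i$. For constants $A,\kappa\ge1$ chosen below, put

$$
\delta_i=|y_i-u_i|,\qquad w_i=\chi(\delta_i),\qquad \zeta_i=\kappa\langle v_i,z\rangle,\qquad
g_j=\chi\Big(\Big|w-\sum_{i<j}e_i\Big|\Big),
$$

where $e_i$ are the coordinate vectors of $\mathbb R^J$. Define

$$
G=-A\sum_{i\le J}\psi_0(\delta_i)-\sum_{i<J}w_{i+1}\psi_1(\delta_i)-\sum_{j\le J}g_j\big[h_1(\zeta_j)+h_2(\zeta_j)\psi_1(\delta_j)\big].
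$$

A *keyless* chain has $\psi_1(\delta_j)$ in place of the bracket.

The map $y\mapsto w$ has universally bounded first and second derivatives in Euclidean norms. The gates $g_j$ have disjoint supports, and the other sums couple only neighboring clocks. For any direction $X$, both $|X|$ and $|\langle v_j,X\rangle|$ are at most $\rho\|X\|$. Consequently,

$$
|G|\le CJ,\qquad |DG[X]|\le C\sqrt J\,\rho\|X\|,\qquad |D^2G[X,X]|\le C\rho^2\|X\|^2. \tag{9}
$$

The first constant does not depend on $\kappa$.

**Shells.** Let $\bar a\ge0$ be the least integer with $4^{\bar a}>\Lambda/(16\ell)$. For $a=0,\dots,\bar a$, take an independent chain $G_a$ of length $4^a$, with its own clock spaces. There are enough of them because $\Lambda\le r^2/4$. The chain $G_{\bar a}$ is keyless. For $a<\bar a$, the keys of $G_a$ lie in register $a\bmod2$.

Let $\omega_a$ be a smooth $[0,1]$-valued cutoff equal to one on $[4^{a-1},4^a]$ and to zero outside $(4^a/8,2\cdot4^a)$. Choose it with $|\omega_a'|\le C4^{-a}$ and $|\omega_a''|\le C16^{-a}$. Omit the lower cutoff for $a=0$ and the upper cutoff for $a=\bar a$.

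Let $q$ be smooth, with $q=0$ on $[0,1]$, $0\le q'\le1$, and $q'=1$ on $[2,\infty)$. Set

$$
F(x)=A_1|z|^2+\sum_{\text{all clocks}}q(|y_i|)+\sum_{a=0}^{\bar a}\omega_a(|z|^2)\,G_a(x).
$$

At most two cutoffs are nonzero at any point. For $a\ge1$, we have $|G_a|\le C|z|^2$ wherever $\omega_a\ne0$. A large constant $A_1$, independent of $\kappa$, therefore gives $F(0)-\inf F\le C$.

The first two derivatives of $\omega_a(|z|^2)$ are at most $C2^{-a}$ and $C4^{-a}$. By (9), the product rule and polarization, $F$ is $C\rho^2$-smooth in $\|\cdot\|$.

**Large gradients.** Suppose the last clock of every chain has $\delta_J>1/4$. We show that

$$
\|\nabla F(x)\|_*\ge c\rho/\mu. \tag{10}
$$

Choose $a$ such that $|z|^2$ lies in the interval on which we required $\omega_a=1$, and work in that chain. Let $\partial_i$ be the derivative in the direction $(y_i-u_i)/\delta_i$. Since $\langle y_i,y_i-u_i\rangle\ge|y_i|(|y_i|-1)$, we have $\partial_iq(|y_i|)\ge0$ always, and $\partial_iq(|y_i|)\ge1/2$ when $\delta_i\ge4$. All contributions to $\partial_iF$ are nonnegative, except possibly the one from differentiating a gate.

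*Case 1: some $\delta_i\in[\frac18,\frac14]$.* The first sum contributes at least $cA$, and the gate contributes at least $-C$. Fixing $A$ large gives $\partial_iF\ge1$.

In the remaining cases, $w\in\{0,1\}^J$ is locally constant and $w_J=0$.

*Case 2: $w_i=0$ and $w_{i+1}=1$ for some $i$.* Then $\partial_iF\ge-\psi_1'(\delta_i)+\partial_iq(|y_i|)\ge c$.

Otherwise $w=\sum_{i<j}e_i$ for some $j\le J$, so $g_j=1$.

*Case 3: the chain is keyless, or $|\zeta_j|\ge2$.* The estimate of Case 2 holds with $i=j$.

In these three cases, (8) gives (10).

*Case 4: $|\zeta_j|<2$.* Differentiate along $X=v_j/|v_j|^2$. The keys of the adjacent shells are orthogonal to $X$. The bracket contributes at most $-\kappa$. The terms involving $|z|^2$ contribute at most $C|\langle z,X\rangle|\le C/\kappa$, with $C$ independent of $\kappa$. Fixing $\kappa$ large gives $DF[X]\le-1$. Since $\|X\|=1/\rho$, (10) follows.

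**Scaling.** Let $f(x)=(\alpha/\lambda)F(\lambda x)$, with $\alpha=C\mu\varepsilon/\rho$ and $\lambda=cL/(\alpha\rho^2)$. Then $f$ is $L$-smooth, its initial gap is at most $C\mu^2\varepsilon^2/L\le\Delta$, and (10) becomes $\|\nabla f\|_*\ge2\varepsilon$.

Its oracle is equivalent to an oracle for $F$ with noise level $\bar\nu=\nu/\alpha$. Consider any algorithm making $N=\lfloor c_0\Lambda\bar\nu^2\rfloor$ calls, where $c_0$ is a small constant. Treat its output as point number $N+1$.

**An idealized experiment.** For each shell $a$, split these points into $4^a$ consecutive groups of size at most $\lfloor N/4^a\rfloor+1$. A point in group $j$ is *safe for shell $a$* if:

1. $\delta_i>1/2$ for all $i\ge j$;
2. when $a<\bar a$, either $|z|^2>2\cdot4^a$ or $|\zeta_j|<1$.

Near a safe point, $w_i$ and $\psi_0(\delta_i)$ vanish for $i\ge j$, and $g_i$ vanishes for $i>j$. Let $\tilde g_j$ be the gate computed with $w_i=0$ for $i\ge j$, and put $\Omega=\omega_a(|z|^2)\tilde g_j$. This function involves only $u_1,\dots,u_{j-1}$. It satisfies $0\le\Omega\le1$ and $|\nabla\Omega|\le C$.

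At a safe point, the gradient of the term for shell $a$ is an expression in the secrets $(u_i,v_i)_{i<j}$, plus

$$
\begin{cases}
-3\kappa\Omega\,v_j-h_1(\zeta_j)\nabla\Omega, & a<\bar a,\\
-\nabla\big(\Omega\,\psi_1(\delta_j)\big), & a=\bar a.
\end{cases} \tag{11}
$$

The *idealized oracle* uses these formulas at every point, safe or not. With shared noise, the real and idealized experiments agree up to the first unsafe point. It suffices to bound the probability of an unsafe point in the idealized experiment.

**Bounding the probability.** Fix a shell $a$ and a point in its group $j$. The point is independent of $u_i$ for $i>j$, and also of $u_j$ if $a<\bar a$. By (4), each of these clocks violates condition 1 with probability at most $e^{-3\ell/8}$.

If $a=\bar a$, compare with the experiment that omits (11) during group $j$. There the point is independent of $u_j$. The omitted term has norm at most $C$, and it affects at most $16c_0\ell\bar\nu^2$ earlier answers. Lemma A.3 gives

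$$
\mathbb P(\delta_j\le1/2)\le e^{-3\ell/16+Cc_0\ell}\le e^{-\ell/8}.
$$

If $a<\bar a$, compare with the experiment that omits only $h_1(\zeta_j)\nabla\Omega$ during group $j$. Condition on all other secrets and all earlier groups, which are independent of $v_j$. Each answer in the group is then a known vector plus $-3\kappa\Omega v_j+\bar\nu W$.

Such an answer can be generated from a sample of $3\kappa v_j+\bar\nu W$, by multiplying by $-\Omega$ and adding independent noise. The sum of $\lfloor N/4^a\rfloor$ such samples is sufficient for $v_j$. After rescaling, it is the observation of Lemma A.2 with $b\le9\kappa^2c_0\Lambda/4^a$.

Apply that lemma with $R^2=2\kappa^24^a$ to the relevant register of $\kappa z$, replaced by zero if $|z|^2>2\cdot4^a$. By Lemma A.3, condition 2 fails in the idealized experiment with probability at most

$$
2\exp\Big(-\frac{\Lambda}{2048\kappa^24^a}+\frac{Cc_0\Lambda}{4^a}\Big)\le2e^{-c\ell}.
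$$

Here we used that $c_0$ is small and $\Lambda/4^a\ge16\ell$.

There are at most $r^2$ clocks, and $N\le Cr^3\nu^2/\varepsilon^2$. By the choice of $\ell$ and a union bound, all points are safe with probability at least $3/4$. The output then satisfies (10). Averaging over the secrets gives a fixed instance on which the algorithm fails with probability at least $3/4$. Hence

$$
N_\varepsilon\ge c_0\Lambda\bar\nu^2\ge c\,\Gamma\nu^2/(\mu^2\varepsilon^2).
$$

**The remaining claims.** If $\rho=1$, take $F=G+\sum_iq(|y_i|)$ with a single keyless chain of length $J=\min\{\lfloor cK\rfloor,r\}$. Use whole rows as clock spaces. This function is $C$-smooth and has initial gap at most $CJ$, and Cases 1–3 give $\|\nabla F\|_*\ge c$. The keyless argument, now in dimension $r$, allows $c_0r\bar\nu^2$ answers per group. Thus $N_\varepsilon\ge cJr\nu^2/\varepsilon^2$.

An asynchronous algorithm becomes sequential when its calls are evaluated in order of completion. In the fixed model, at most $tn/H_n$ calls finish by time $t$. This gives the time bounds. ∎

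## D Proof of Theorem 4.4

**Upper bound.** At each step, restart the workers, average $CB^{(1)}$ answers into $\hat g$, and take an LMO step of length $\eta=\varepsilon/(4L)$. For large $C$, we have $\mathbb E\|\hat g-\nabla f\|_*\le\varepsilon/16$. The expected decrease is then at least $\eta(\|\nabla f\|_*-\varepsilon/4)$.

After $\lceil16K\rceil$ steps, a random iterate has expected gradient norm at most $\varepsilon/2$. Markov's inequality and $\mathcal T(j,aB)\le\mathcal T(aj,B)$ give the claim.

**The hard function.** Fix smooth functions on $\mathbb R$, with bounded first and second derivatives, as follows:

- $\theta$ is nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$;
- $P$ is bounded, nonnegative and nondecreasing, with $P'\ge2$ on $[-1,4]$;
- $Q\ge0$, $Q(0)=0$, $|Q'|\le1$, and $Q'(t)=\operatorname{sign}t$ for $|t|\ge1$.

Let $y\in\mathbb R^{J\times M}$, and let $\iota_1,\dots,\iota_J$ be independent and uniform in $[M]$. Put $t_i=y_{i,\iota_i}$, $w_0=1$ and

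$$
w_i=\theta(t_i-3)\,\theta\Big(1-2\sum_{l\ne\iota_i}\theta(y_{il}-1)\Big),\qquad
F(y)=\sum_{i,l}Q(y_{il})-\sum_{i=1}^Jw_{i-1}P(t_i).
$$

A nonnegative function $u$ with bounded Hessian satisfies $|\nabla u|^2\le Cu$. Applying this to $\theta$ shows that the inner sum has bounded gradient wherever it is at most $1/2$. So $w_i$ has gradient and Hessian bounded independently of $M$. It follows that $|\nabla w_i|^2\le Cw_i$, that $F$ is $C$-smooth in the Euclidean norm, and that $F(0)-\inf F\le CJ$.

Call row $i$ *solved* if $t_i\ge4$ and all its other entries are at most one. A solved row has $w_i=1$. Suppose $w_J=0$, and let $i$ be the first unsolved row, so that $w_{i-1}=1$.

- If $y_{il}>1$ for some $l\ne\iota_i$, then $\partial F/\partial y_{il}\ge1$, because $w_i$ is nonincreasing in $y_{il}$.
- Otherwise $t_i<4$, and $\partial F/\partial t_i\le Q'(t_i)-P'(t_i)\le-1$.

Therefore

$$
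w_J=0\ \Longrightarrow\ \|\nabla F(y)\|_\infty\ge1. \tag{12}
$$

**The oracle.** Let $\xi$ be Bernoulli with mean $1/B$, and let $\Pi_i=\prod_{l>i}(1-w_l)$. Define

$$
Z(y)=\sum_{i=1}^Jw_{i-1}\Pi_{i-1}P(t_i),\qquad F(y;\xi)=F(y)-(B\xi-1)Z(y).
$$

We have $\sum_{i=0}^Jw_i\Pi_i=1$ and $|\partial Z/\partial w_i|\le\|P\|_\infty\Pi_i$. Hence $|\nabla Z|^2\le C+C\sum_iw_i\Pi_i^2\le C$. The oracle is unbiased, with variance at most $C(B-1)$.

Call $y$ *$j$-safe* if $w_j,\dots,w_J$ vanish near $y$. At such a point, $\nabla F(y;1)$ involves only $\iota_1,\dots,\iota_j$. Moreover, $\nabla F(y;0)$ involves only $\iota_1,\dots,\iota_{j-1}$, because the terms containing $t_j$ cancel.

A fixed $y$ belongs to the closed support of $w_i$ for at most one value of $\iota_i$. So a point independent of $\iota_j,\dots,\iota_J$ fails to be $j$-safe with probability at most $J/M$.

**Progress in time.** Set $M=8J^2(B+n)$ and $J'=\lfloor(J-1)/9\rfloor$. Consider an output produced before time $\mathcal T(J',B)$. Call $[\mathcal T(e-1,B),\mathcal T(e,B))$ epoch $e$. Fewer than $B$ calls both start and finish in an epoch, and we evaluate each of them when it finishes. At the end of the epoch, we evaluate the at most $n$ calls that started in it and are still running, and store their answers. Calls interrupted before evaluation return nothing.

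Define an idealized experiment with a counter $j$, initially one. Every evaluation uses the formula valid at $j$-safe points. Increase $j$ after each within-epoch answer with $\xi=1$, and once after each end-of-epoch batch. Stop if $j>J$.

Whenever a point is evaluated or output with counter $j$, it is independent of $\iota_j,\dots,\iota_J$. This includes the points of an end-of-epoch batch, since they were all chosen before any of them was answered. There are at most $J(B+n)$ points, so all are safe with probability at least $7/8$.

The expected number of within-epoch answers with $\xi=1$ is at most $J'$. With probability at least $7/8$, the counter therefore stays at most $1+9J'\le J$. On both events, the real and idealized experiments agree and the output has $w_J=0$. This happens with probability at least $3/4$.

**Transfer to the norm.** Take $J=\lfloor cK\rfloor$ and $B=1+\lfloor c\rho_k^2\sigma^2/\varepsilon^2\rfloor$. The assumption on $k$ allows us to apply Lemma A.4 with $D=JM$. Set

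$$
f(x;\xi)=\frac{8\varepsilon}{\lambda}F(\lambda E^\top x;\xi),\qquad \lambda=\frac{c'L}{\varepsilon}.
$$

By duality, $|E^\top x|\le\|x\|$. Thus $f$ is $L$-smooth for a small universal $c'$. For small $c$, its initial gap is at most $CJ\varepsilon^2/L\le\Delta$, and its variance is at most $C\varepsilon^2(B-1)/\rho_k^2\le\sigma^2$.

By (12) and Lemma A.4, the output has $\|\nabla f\|_*\ge2\varepsilon$ with probability at least $3/4$. Averaging over the secrets gives $T_\varepsilon\ge\mathcal T(J',B)$. Finally, $B^{(k)}\le aB$ for a universal integer $a$, so

$$
T_\varepsilon\ge\mathcal T\big(\lfloor J'/a\rfloor,B^{(k)}\big)\ge\mathcal T\big(\lfloor cK\rfloor,B^{(k)}\big).\qquad\blacksquare
$$
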